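# Random Standard Quadratic Programs Conditioned on Positive Semidefiniteness: Support Size $n^{3/4+o(1)}$ for Uniform Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Peng showed that a quadratic form with independent uniform or exponential coefficients is minimized over the standard simplex at a point whose support size is bounded in probability. They related this sparsity to convex problems and to portfolio selection. We determine how much of it remains when the $n\times n$ data matrix is conditioned to be positive semidefinite. For entries uniform on $(0,1)$, the optimal solution then has, with high probability, between $c(n/\ln n)^{3/4}$ and $n^{3/4}(\ln n)^7$ nonzero elements. In the same model and for fixed $\epsilon>0$, the sparsest solution with relative error at most $\epsilon$ has $(1+o(1))\epsilon^{-1}\sqrt{n/\ln n}$ nonzero elements. For exponential entries, the optimal support has size at least $n/(\ln n)^{C}$ with high probability. We also compute, up to $O(n^{3/2})$, the logarithm of the probability that the uniform matrix is positive semidefinite.

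**Key words.** Standard quadratic programming, sparse solutions, lower bounds, doubly nonnegative matrices, log-concave measures.

## 1 Introduction

We study the standard quadratic optimization problem (StQP) [4]

$$\lambda^*=\min_{x\in\Delta}x^TQx,\qquad \Delta=\{x\in\mathbb R^n: e^Tx=1,\ x\ge0\},\tag{1}$$

where $Q$ is symmetric and $e$ is the all-ones vector. The problem is NP-hard in general. When $Q$ is a covariance matrix, it is the long-only minimum variance problem of portfolio selection.

Random instances of (1) tend to have very sparse solutions. For independent entries with a common concave distribution function, Chen, Peng and Zhang [8] proved that the support size has an exponential tail. Chen and Peng [7] used the second-order optimality condition to obtain a factorial tail, and they also treated the Gaussian orthogonal ensemble. Chen and Pittel [9] proved an $O(\sqrt n)$ bound for every continuous distribution, and polylogarithmic bounds under tail assumptions. Chen [6] recently sharpened the Gaussian result to singleton optimality.

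The paper [7] also addresses convexity in three ways. Its Theorem 3.4 bounds $P(Q\succeq0)$ for uniform and exponential entries, and the authors ask for improvements. Its Section 4 argues by random projection that a positive semidefinite $Q$ with positive entries admits a $(1+\epsilon)$-approximate solution with $O(\epsilon^{-2}\ln n)$ nonzero elements. Finally, it offers the sparsity of random StQPs as a possible explanation of the sparsity of mean-variance portfolios.

The purpose of this work is to find how far sparsity extends in this direction. We keep the random models of [7] and condition them on $Q\succeq0$. For entries uniform on $(0,1)$, this gives the uniform distribution on the matrices of [7, Section 4] with diagonal at most one. We prove that the following hold with high probability.

- For uniform entries, the optimal support has size at least $c(n/\ln n)^{3/4}$, and this is tight up to a power of $\ln n$ (Theorems 3.6 and 3.9). The lower bound extends to the mean-variance model when the target return is not extreme (Theorem 4.2).
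- For uniform entries and fixed $\epsilon>0$, the number of nonzero elements needed for relative error $\epsilon$ is $(1+o(1))\epsilon^{-1}\sqrt{n/\ln n}$ (Theorem 4.1). Read as a statement on relative error, the logarithmic bound of [7] therefore fails for most matrices in its class.
- For exponential entries, the optimal support has size at least $n/(\ln n)^C$ (Theorem 4.3). Two distributions that obey the same bound in [7] thus have different exponents after conditioning.

We also determine $\ln P(Q\succeq0)$ for uniform entries up to $O(n^{3/2})$ (Theorem 3.4).

To our knowledge, solutions of these conditioned problems have not been studied. In the worst case, $O(1/\epsilon)$ nonzero elements give additive error $\epsilon\max_iQ_{ii}$, and the identity matrix shows that this is optimal and that no logarithmic guarantee holds for relative error [11, 16]. Uniform correlation matrices without sign constraints are well understood [1, 15]. Volume radii of cones of nonnegative and semidefinite matrices are compared up to constants in [19].

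The closest results on supports concern one-factor covariance models, in which the optimal portfolio selects the assets with the lowest factor loadings [10, 13, 17]. The same mechanism operates here, but no factor is assumed. The conditioning creates one, and our main task is to measure how much its loadings fluctuate. We do this by resampling one or two indices, an idea borrowed from the cavity method [22].

Section 2 collects our tools. Section 3 treats the uniform model, Section 4 covers approximate solutions and extensions, and Section 5 lists open questions. One technical theorem is proved in the appendix.

As for notation, we set

$$L=\ln n,\qquad m=\sqrt{L/n},\qquad d=n+1 .$$

We write $E$ for the all-ones matrix, $|x|$ for the Euclidean norm and $\|x\|_0$ for the support size. The standard Gaussian measure is $\gamma$, and $\Phi$ is the normal distribution function. The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout, $n$ is large, and "whp" means with probability tending to one. The conditioned matrices are almost surely positive definite, so (1) has a unique solution $x^*$.

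## 2 Preliminary Results

We first recall some known facts.

**Proposition 2.1.**

*(a) ([3, 20]) Linear images of log-concave random vectors are log-concave. Let a real variable $Y$ have log-concave density $f$, distribution function $F$ and variance $\sigma^2$. Then $F$ and $1-F$ are log-concave, and*

$$P(Y\ge \mathbb EY)\ge\tfrac13,\qquad f\ge c\sigma^{-1}F(1-F),\qquad P(|Y|\ge t\,\mathbb E|Y|)\le C\exp(-ct).$$

*(b) ([5]) Let $v$ be a standard Gaussian vector conditioned on a convex set, and let $\theta$ be a unit vector. Then $Y=\langle v,\theta\rangle$ has the law of $\psi(G)$, where $G$ is standard normal and $\psi$ is nondecreasing and 1-Lipschitz. In particular, $\operatorname{Var}Y\le1$ and $P(\pm(Y-\mathbb EY)\ge t)\le\exp(-t^2/2)$ for $t\ge0$.*

*(c) (Khatri–Šidák, see [21]) If $B$ is a symmetric convex set and $S$ is a symmetric slab, then $\gamma(B\cap S)\ge\gamma(B)\gamma(S)$.*

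**Theorem 2.2.** *Let $X$ be a centered log-concave vector in $\mathbb R^N$, $N\ge3$, with identity covariance, and let $G$ be standard Gaussian in $\mathbb R^N$.*

*(a) ([12, Theorem 1 and (3)], with the thin-shell bound of [18]) Every norm satisfies $\mathbb E\|X\|\le C(\ln N)^C\,\mathbb E\|G\|$.*

*(b) ([14]) $P(|X|\le\sqrt N/2)\le C\exp(-c\sqrt N)$.*

Conditioning on a cone has two further consequences.

**Lemma 2.3.** *Let $\nu$ be $\gamma$ conditioned on a closed convex cone $\mathcal C\subset\mathbb R^d$ with nonempty interior. Let $w$ and $\Sigma$ be its mean and covariance. Then $\operatorname{tr}(I-\Sigma)=|w|^2$, and $\nu(\langle v,\theta\rangle\ge0)\ge1/3$ for every $\theta\in\mathcal C$.*

*Proof.* The length $|v|$ has the same law under $\nu$ and $\gamma$, so $\operatorname{tr}\Sigma+|w|^2=d$. For $t\ge0$ we have $\mathcal C+t\theta\subset\mathcal C$. Differentiating $\gamma(\mathcal C+t\theta)$ at $t=0$ gives $\langle w,\theta\rangle\ge0$, and Proposition 2.1(a) applies. $\square$

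For a symmetric matrix $M$, let $\bar M$ be the average of its off-diagonal entries. Define

$$r_i=\sum_{j\ne i}M_{ij},\qquad a_i=\frac{r_i-(n-1)\bar M}{n-2},\qquad Z_{ij}=M_{ij}-\bar M-a_i-a_j\ \ (i\ne j),\qquad Z_{ii}=0.$$

Then

$$M=\bar ME+ae^T+ea^T+D+Z,\qquad D=\operatorname{diag}(M_{ii}-\bar M-2a_i).\tag{2}$$

Identify symmetric matrices having zero diagonal with vectors in $\mathbb R^{n(n-1)/2}$. Then $Z$ is the orthogonal projection of the off-diagonal part of $M$ onto the subspace $\mathcal Z$ of matrices with zero row sums. This subspace has dimension $n(n-3)/2$.

**Lemma 2.4.** *Suppose the off-diagonal entries of $M$ have a log-concave joint density that is invariant under relabeling of the indices. Then $Z$ is centered and has covariance $\sigma^2I$ on $\mathcal Z$, where $\sigma^2\le C\,\mathbb E(M_{12}-\bar M)^2$. For any given $k=k(n)\in[2,n]$, whp*

$$|y^TZy|\le\sigma\sqrt k\,L^C|y|^2\quad\text{for all }y\text{ with }\|y\|_0\le k .$$

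*Proof.* The off-diagonal entries have equal means, so $\mathbb EZ=0$. The covariance of two entries depends only on how many indices they share. Hence the covariance operator is a linear combination of the identity, the all-ones operator and the map $Z\mapsto(\sum_{l\ne i,j}(Z_{il}+Z_{jl}))_{i<j}$. These act on $\mathcal Z$ as $1$, $0$ and $-2$, so the covariance of $Z$ is scalar. The bound on $\sigma$ follows from $\sum_{i<j}Z_{ij}^2\le\sum_{i<j}(M_{ij}-\bar M)^2$.

Consider the norm $\|Z\|=\max\{|y^TZy|:|y|=1,\ \|y\|_0\le k\}$. For independent standard normal off-diagonal entries, its expectation is at most $C\sqrt{kL}$, by a union bound over $1/4$-nets containing at most $(9n)^k$ points in total. By Jensen's inequality, the same bound holds for the projection of this Gaussian matrix onto $\mathcal Z$. Now apply Theorem 2.2(a) and Markov's inequality. $\square$

## 3 The Support Size for Uniform Data

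In this section, $Q$ has independent uniform $(0,1)$ entries on and above the diagonal and is conditioned on $Q\succeq0$. We begin by representing it as a Gram matrix, using the Wishart description of uniform correlation matrices (see [15]).

Take independent standard Gaussian vectors $v_1,\dots,v_n\in\mathbb R^d$. Let $q_n$ be the probability that all their inner products are nonnegative. From now on, the $v_i$ are conditioned on this event. Put

$$\theta_i=v_i/|v_i|,\qquad R_{ij}=\langle\theta_i,\theta_j\rangle .$$

Since $d=n+1$, the Gram matrix $W$ of the $v_i$ has density proportional to $\exp(-\operatorname{tr}W/2)$ on the nonnegative positive semidefinite matrices. The substitution $W_{ij}=\sqrt{W_{ii}W_{jj}}R_{ij}$ has Jacobian $\prod_iW_{ii}^{(n-1)/2}$. Therefore $R$ is uniform on the convex body

$$\mathcal R=\{R\succeq0:\ R_{ii}=1,\ R_{ij}\ge0\}.$$

The same substitution applied to $Q$ shows that we may take

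$$Q_{ij}=\langle b_i,b_j\rangle,\qquad b_i=\rho_i\theta_i ,$$

where the $\rho_i$ are independent of each other and of the $v_j$, with $P(\rho_i\le t)=t^d$ on $[0,1]$. The conditioning does not affect the lengths $|v_i|$, which remain independent of each other and of the directions. Thus

$$P(\rho_i<1-3m^2)\le n^{-3},\qquad P\big(\big||v_i|-\sqrt n\big|>t\big)\le C\exp(-ct^2).\tag{3}$$

For an index set $I$, let $\nu_I$ be $\gamma$ conditioned on the cone $\{v:\langle v,\theta_j\rangle\ge0\text{ for all }j\notin I\}$. Given the other vectors, $v_i$ has law $\nu_i$. Given $v_3,\dots,v_n$, the pair $(v_1,v_2)$ has law $\nu_{12}\otimes\nu_{12}$ conditioned on $\langle v_1,v_2\rangle\ge0$. By Lemma 2.3, this last event has probability at least $1/3$. Hence

$$P\big((v_1,v_2)\in\cdot\mid v_3,\dots,v_n\big)\le3\,\nu_{12}\otimes\nu_{12}.\tag{4}$$

For the rest of this section, $r_i$, $a$ and $Z$ refer to the decomposition (2) of $R$.

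### 3.1 The Entries of the Matrix

We first bound the average entry from above.

**Lemma 3.1.** *We have $q_n\ge\exp(-n^2m/2-Cn^{3/2})$, and*

$$q_nP(\bar R\ge t)\le\exp(-n^2t/2+CnL)\qquad(0\le t\le1).\tag{5}$$

*Consequently $P(\bar R\ge m+C/\sqrt n)\le\exp(-n^{3/2})$ and $\mathbb ER_{12}\le2m$.*

*Proof.* We work with the unconditioned vectors. Write $v_i=(t_i,v_i')\in\mathbb R\times\mathbb R^n$. All inner products are nonnegative if

$$t_i\ge\sqrt{nm},\qquad |v_i'|^2\le n,\qquad |\langle v_i',v_j'\rangle|\le nm\quad(j<i).$$

The first condition has probability at least $\exp(-nm/2-CL)$ for each $i$. Expose the $v_i'$ in order. Since $nm=\sqrt{nL}$, each slab in the third condition has measure at least $1-n^{-1/2}$. By Proposition 2.1(c), the last two conditions hold for all $i$ with probability at least $c^n(1-n^{-1/2})^{n^2/2}$. This proves the bound on $q_n$.

Independently of the directions, all $|v_i|^2$ are at least $n$ with probability at least $c^n$. If also $R\ge0$ entrywise and $\bar R\ge t$, then $S=|\sum_iv_i|^2/n\ge n(n-1)t$. The variable $S$ is chi-squared with $d$ degrees of freedom, so $\mathbb E\exp((1-1/n)S/2)=n^{d/2}$. Markov's inequality gives (5). The last assertions follow by dividing (5) by $q_n$ and using $\mathbb ER_{12}=\mathbb E\bar R$. $\square$

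**Lemma 3.2.** *We have $\mathbb E(R_{12}-\bar R)^2\le C/n$. Moreover, whp $\max_{i\ne j}R_{ij}\le Cm$ and $\max_i|a_i|\le Cm^{3/2}$.*

*Proof.* Let the vector $s$ be a function of $v_3,\dots,v_n$. Write $\sqrt n\,\theta_i=v_i+(\sqrt n-|v_i|)\theta_i$. Then (3), (4) and Proposition 2.1(b) give

$$P\big(|\langle\theta_1-\theta_2,s\rangle|>t|s|/\sqrt n\big)\le C\exp(-ct^2).\tag{6}$$

With $s=\theta_3$, this controls the difference of two entries that share an index. Any two off-diagonal entries are linked by at most two such steps. The first two claims follow, the second by Lemma 3.1 and a union bound with $t=C\sqrt L$.

Next take $s=\sum_{j\ge3}\theta_j$, so that $\langle\theta_1-\theta_2,s\rangle=r_1-r_2$. We have $|s|^2\le e^TRe$, and $e^TRe\le3n^2m$ whp. By (6) and a union bound, whp $|r_i-r_j|\le Cnm^{3/2}$ for all $i,j$. This gives the bound on $a$. $\square$

We next show that entries close to zero are rare. This also forces the average entry to be large.

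**Lemma 3.3.** *We have $P(\langle v_1,\theta_2\rangle\le L^{-3})\le CmL^{-3/2}$. Moreover, $\sqrt n(\bar R-m)$ is bounded in probability.*

*Proof.* Put $X=\langle v_1,\theta_2\rangle=|v_1|R_{12}$. The map $R\mapsto(1-t)R+tE$ sends $\mathcal R$ into the part of $\mathcal R$ where all entries are at least $t$. Comparing volumes gives $P(\min R_{ij}<t)\le\binom n2t$. For fixed $n$, two given entries are both below $t$ with probability $O_n(t^2)$. Bonferroni's inequality then yields $P(R_{12}\le t)\le t+O_n(t^2)$. Since $|v_1|$ is independent of $R$,

$$\limsup_{t\downarrow0}P(X\le t)/t\le\mathbb E|v_1|^{-1}\le C/\sqrt n.\tag{7}$$

Condition on $v_2,\dots,v_n$. Let $w,\Sigma$ be the mean and covariance of $\nu_{12}$. Let $F$ be the distribution function of $Y=\langle v,\theta_2\rangle$ for $v\sim\nu_{12}$. This variable has mean $z=\langle w,\theta_2\rangle$ and variance $1-\delta$, where $\delta=\theta_2^T(I-\Sigma)\theta_2\ge0$.

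The conditional law of $X$ is that of $Y$ given $Y\ge0$. By Proposition 2.1(a), $\liminf_{t\downarrow0}P(X\le t\mid v_2,\dots,v_n)/t\ge cF(0)$. Fatou's lemma and (7) give

$$\mathbb EF(0)\le C/\sqrt n.\tag{8}$$

We now show that $Y$ is nearly normal. Length and direction are independent under $\nu_{12}$, and $0\preceq\Sigma\preceq I$. By (4) and Lemma 2.3,

$$\mathbb E(\delta\mid v_3,\dots,v_n)\le\frac3d\Big(\operatorname{tr}\big((I-\Sigma)\Sigma\big)+w^T(I-\Sigma)w\Big)\le\frac{6|w|^2}{d}.$$

Under $\nu_{12}\otimes\nu_{12}$, the inner product has mean $|w|^2$. Conditioning it to be nonnegative can only raise this mean. Hence $\mathbb E|w|^2\le\mathbb E\langle v_1,v_2\rangle\le2dm$, and $\mathbb E\delta\le12m$.

Write $Y=\psi(G)$ as in Proposition 2.1(b). Two applications of the Gaussian Poincaré inequality give

$$1-\delta\le\mathbb E_G\psi'(G)^2\le\mathbb E_G\psi'(G),\qquad \mathbb E_G(Y-z-G)^2\le\mathbb E_G(1-\psi'(G))^2\le\delta .$$

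With $\eta_0=L^{-1/2}$, Chebyshev's inequality shows that for all $y$,

$$\Phi(y-z-\eta_0)-L\delta\le F(y)\le\Phi(y-z+\eta_0)+L\delta .$$

Together with (8), this gives

$$\mathbb E\,\Phi(-z-\eta_0)\le CLm.\tag{9}$$

For all $y$ we have $\Phi(y+3\eta_0)\le C\Phi(y)+1/n$. Indeed, $(\ln\Phi)'\le3\sqrt L$ on $[-2\sqrt L,\infty)$, and the left side is at most $1/n$ when $y<-2\sqrt L$. Therefore

$$P(X\le\eta_0)\le\mathbb EF(\eta_0)\le CLm .$$

It follows that $P(R_{12}\le t_0)\le CLm$ for $t_0=\eta_0/(2\sqrt n)$. The function $P(R_{12}>t)$ is log-concave and equals one at $t=0$. Hence

$$P(R_{12}\le t)\le2(t/t_0)P(R_{12}\le t_0)\qquad(0\le t\le t_0).$$

Taking $t=2L^{-3}/\sqrt n$ and using (3) proves the first claim.

For the second claim, note that $\Phi(-\sqrt L+1/2)\ge c(nL)^{-1/2}\exp(\sqrt L/2)$. By (9), $z\ge\sqrt L-1$ whp. Conditionally, $X$ stochastically dominates $Y$, so $P(X\le z-t)\le\exp(-t^2/2)$. By (3), the positive part of $\sqrt n(m-R_{12})$ is bounded in probability. Lemma 3.2 transfers this to $\bar R$, and Lemma 3.1 gives the opposite bound. $\square$

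These estimates determine the probability of the event on which we condition.

**Theorem 3.4.** *We have $\ln q_n=-\frac12n^{3/2}\sqrt{\ln n}+O(n^{3/2})$. If $U$ is symmetric with independent uniform $(0,1)$ entries on and above the diagonal, then*

$$\ln P(U\succeq0)=-\frac{n^2}4\ln\frac n{2\pi}+\frac{n^2}8-\frac12n^{3/2}\sqrt{\ln n}+O(n^{3/2}).$$

*Proof.* By Lemma 3.3, $P(\bar R\ge m-C/\sqrt n)\ge1/2$ for a suitable $C$. Then (5) matches the lower bound on $q_n$ in Lemma 3.1.

The substitution at the start of this section gives $P(U\succeq0)=(2/(n+1))^nV_nq_n$, where $V_n$ is the volume of the set of all correlation matrices. The Wishart normalizing constant gives the known formula [1, 15]

$$V_n=\pi^{n(n-1)/4}\,\Gamma\big(\tfrac{n+1}2\big)^{-n}\prod_{j=1}^n\Gamma\big(\tfrac{j+1}2\big).$$

By Stirling's formula, $\ln V_n=-\frac{n^2}4\ln\frac n{2\pi}+\frac{n^2}8+O(nL)$. $\square$

The bound in [7, Theorem 3.4] is the factor $(2/(n+1))^n$ alone. The new part of Theorem 3.4 is the estimate of $q_n$, which is the fraction of correlation matrices that have no negative entry.

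### 3.2 The Lower Bound

On sparse vectors, the optimality gap is essentially the squared length.

**Proposition 3.5.** *Whp, $\lambda^*=(1+o(1))m$, and uniformly over $x\in\Delta$ with $\|x\|_0\le n^{4/5}$,*

$$x^TQx-\lambda^*=(1+o(1))|x|^2+O(m^{3/2}).\tag{10}$$

*Proof.* By (3), whp $|x^TQx-x^TRx|\le6m^2$ on $\Delta$. By Lemmas 2.4 and 3.2, whp $|x^TZx|\le n^{-1/10}L^C|x|^2$ for all the sparse vectors in question. For these vectors, (2) gives

$$x^TQx=\bar R+(1+o(1))|x|^2+O(m^{3/2}).$$

Choosing $x$ uniform on $\lceil n^{3/4}\rceil$ indices shows that $\lambda^*\le\bar R+Cm^{3/2}$.

For the reverse inequality, let $\bar x=e/n$. Every coordinate of $R\bar x$ equals $\bar R+O(m^{3/2})$. By convexity, every $x\in\Delta$ satisfies

$$x^TRx\ge2x^TR\bar x-\bar x^TR\bar x\ge\bar R-Cm^{3/2}.$$

Thus $\lambda^*=\bar R+O(m^{3/2})$, and Lemma 3.3 completes the proof. $\square$

**Theorem 3.6.** *For uniform $(0,1)$ entries conditioned on $Q\succeq0$, whp $\|x^*\|_0\ge c(n/\ln n)^{3/4}$.*

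*Proof.* We may assume $\|x^*\|_0\le n^{4/5}$. Then (10) gives $1/\|x^*\|_0\le|x^*|^2\le Cm^{3/2}$. $\square$

### 3.3 The Upper Bound

We show that a positive coordinate of $x^*$ has a fair chance of being at least $n^{-3/4}L^{-C}$. Since the coordinates sum to one, this limits their number.

Problem (1) asks for the shortest vector in the convex hull of the $b_j$. Let $p_i$ be the shortest vector when $b_i$ is omitted, and put $g_i=|p_i|^2-\langle b_i,p_i\rangle$. The first-order condition for $p_i$ reads

$$\langle b_j,p_i\rangle\ge|p_i|^2\qquad(j\ne i),\tag{11}$$

with equality when $b_j$ has positive weight in $p_i$.

**Lemma 3.7.** *If $g_i\le0$, then $x_i^*=0$. If $g_i>0$, then $x_i^*\ge g_i/8$.*

*Proof.* If $g_i\le0$, then $p_i$ satisfies the first-order condition of the full problem, whose solution is unique. Otherwise $0<g_i\le1$, and the point $p_i+(g_i/4)(b_i-p_i)$ shows that $\lambda^*\le|p_i|^2-g_i^2/4$. Convexity and (11) give $\lambda^*\ge|p_i|^2-2x_i^*g_i$. Compare the two bounds. $\square$

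We need to know that the lower tail of $\langle v_i,p_i\rangle$ does not end abruptly. The following theorem, proved in the appendix, provides this.

**Theorem 3.8.** *Fix $K\ge1$, let $n$ be large in terms of $K$, and put $N=1/(2K^3m)$. Let $(\theta_j)$ be linearly independent unit vectors in $\mathbb R^d$, and let $u$ be a unit vector, such that*

$$0\le\langle\theta_j,\theta_l\rangle\le Km\ \ (j\ne l),\qquad \sqrt m/K\le\langle\theta_j,u\rangle\le K\sqrt m.\tag{12}$$

*Let $\nu$ be $\gamma$ conditioned on $\mathcal C=\{v:\langle v,\theta_j\rangle\ge0\text{ for all }j\}$. Suppose that*

$$\nu(\mathcal G)\ge\tfrac14,\qquad\text{where }\ \mathcal G=\big\{v:\#\{j:\langle v,\theta_j\rangle\le L^{-3}\}\le N\big\}.\tag{13}$$

*Then, with $h=cL^{-13/2}$, the distribution function $F$ of $\langle v,u\rangle$ under $\nu$ satisfies*

$$F(y+h)\le3F(y)+3n^{-2}\quad\text{for all }y .$$

Combining this with Lemma 3.7 shows that the exponent in Theorem 3.6 is optimal.

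**Theorem 3.9.** *For uniform $(0,1)$ entries conditioned on $Q\succeq0$, whp $\|x^*\|_0\le n^{3/4}(\ln n)^7$.*

*Proof.* Put $u_i=p_i/|p_i|$. Let $\mathcal E_i$ be the event that $m/2\le|p_i|^2\le2m$ and that $(\theta_j)_{j\ne i}$ and $u_i$ satisfy (12) and (13). It depends only on $(v_j,\rho_j)_{j\ne i}$. We first show that, for a large absolute constant $K$, whp all the $\mathcal E_i$ hold.

The value $|p_i|^2$ is at least $\lambda^*$. It is at most the value of a uniform vector on $\lceil n^{3/4}\rceil$ indices other than $i$. Proposition 3.5 therefore gives the bounds on $|p_i|^2$ for all $i$.

For $j\ne i$, the number $\langle b_j,p_i\rangle$ either equals $|p_i|^2$ or is a convex combination of off-diagonal entries of $Q$. By (11) and Lemma 3.2, it lies in $[m/2,Cm]$. Together with (3) and Lemma 3.2, this gives (12).

To verify (13), define $\mathcal G$ using all $n$ vectors $\theta_j$, which only makes the set smaller. Given the other vectors, $v_1$ has law $\nu_1$. Lemma 3.3 and Markov's inequality give

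$$\mathbb E\,\nu_1(\mathcal G^c)\le P\big(\#\{j\ge2:\langle v_1,\theta_j\rangle\le L^{-3}\}>N-1\big)\le\frac{CnmL^{-3/2}}{N-1}\le CL^{-1/2}.$$

So whp $\nu_1(\mathcal G^c)\le1/12$. By Lemma 2.3, $\nu_\emptyset\le3\nu_i$ for every $i$. Using this for $i=1$ gives $\nu_\emptyset(\mathcal G)\ge3/4$. Using it again gives $\nu_i(\mathcal G)\ge1/4$ for all $i$ simultaneously.

Now fix $i$ and condition on values of $(v_j,\rho_j)_{j\ne i}$ for which $\mathcal E_i$ holds. Write $P'$ for the conditional probability and $F$ for the conditional distribution function of $H=\langle v_i,u_i\rangle$. We have

$$g_i=\frac{|p_i|\rho_i}{|v_i|}\left(\frac{|p_i||v_i|}{\rho_i}-H\right).$$

Let $y=\sqrt n|p_i|$. By (3), outside an event of $P'$-probability at most $2n^{-3}$ we have $|v_i|/\rho_i=\sqrt n(1+O(m))$. In that case

$$\Big|\frac{|p_i||v_i|}{\rho_i}-y\Big|\le Cm\sqrt{nm}\le\frac h4 ,$$

and Lemma 3.7 gives the two implications

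$$x_i^*>0\ \Rightarrow\ H\le y+h/4,\qquad\quad H\le y-3h/4\ \Rightarrow\ x_i^*\ge\tau:=ch\sqrt{m/n}.$$

By Theorem 3.8, $P'(x_i^*>0)\le3P'(x_i^*\ge\tau)+Cn^{-2}$. At most $1/\tau$ coordinates of $x^*$ can reach $\tau$. Summing over $i$, we obtain

$$\mathbb E\,\#\{i:x_i^*>0\text{ and }\mathcal E_i\text{ holds}\}\le3/\tau+C/n\le Cn^{3/4}L^{25/4}.$$

Markov's inequality finishes the proof. $\square$

## 4 Sparse Approximate Solutions and Extensions

Let $k_\epsilon$ be the smallest support size of a point $x\in\Delta$ with $x^TQx\le(1+\epsilon)\lambda^*$.

**Theorem 4.1.** *Fix $\epsilon>0$. For uniform $(0,1)$ entries conditioned on $Q\succeq0$, whp*

$$k_\epsilon=(1+o(1))\,\epsilon^{-1}\sqrt{n/\ln n}.$$

*Proof.* The minimum of $|x|^2$ over points of $\Delta$ with $\|x\|_0\le k$ is $1/k$. By (10), for $k\le n^{4/5}$ the best such point has optimality gap $(1+o(1))/k+O(m^{3/2})$. The permitted gap is $\epsilon\lambda^*=(1+o(1))\epsilon m$, and $m^{3/2}=o(m)$. $\square$

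We remark that the random projection used in [7, Section 4] preserves the distances between the data points. It need not preserve the relative length of a short convex combination of them, and the optimal value is the squared length of such a combination.

We next turn to the mean-variance model, which adds the constraint $\mu^Tx=\bar\mu$ to (1).

**Theorem 4.2.** *For uniform $(0,1)$ entries conditioned on $Q\succeq0$, the following holds whp, simultaneously for all $\mu\in\mathbb R^n$ and $\bar\mu\in\mathbb R$. If at least $n^{3/4}$ indices satisfy $\mu_i\ge\bar\mu$ and at least $n^{3/4}$ satisfy $\mu_i\le\bar\mu$, then the optimal portfolio has at least $c(n/\ln n)^{3/4}$ nonzero elements.*

*Proof.* Take a uniform vector on $\lceil n^{3/4}\rceil$ indices of each kind. Some convex combination of these two vectors is feasible, and its squared length is at most $n^{-3/4}$. By (10), the optimal variance is at most $\lambda^*+Cm^{3/2}$. Applying (10) to the optimal portfolio gives the claim, as in Theorem 3.6. $\square$

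We close with the second distribution in [7, Theorem 3.4].

**Theorem 4.3.** *Let $Q$ have independent exponential entries of rate one on and above the diagonal, conditioned on $Q\succeq0$. Then whp $\|x^*\|_0\ge n/(\ln n)^C$.*

*Proof.* The conditioned density is proportional to $\exp(-\sum_{i\le j}Q_{ij})$ on a convex cone, so it is log-concave. We apply (2) and Lemma 2.4 with $M=Q$.

Before conditioning, the centered off-diagonal part has spectral norm at most $3\sqrt n$ with probability at least $1/2$ [2]. If in addition all $Q_{ii}\ge3\sqrt n+1$, then $Q\succeq0$. Hence conditioning multiplies probabilities by at most $\exp(4n^{3/2})$.

The unconditioned tail bound $P(\operatorname{tr}Q\ge t)\le2^n\exp(-t/2)$ now gives $\mathbb EQ_{11}\le C\sqrt n$. Conditioning on a cone does not change the law of $\sum_{i\le j}Q_{ij}$, so $\mathbb EQ_{12}\le2$. By Proposition 2.1(a), $\sigma\le C$, and whp $\max_iQ_{ii}\le C\sqrt nL$.

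To bound $\sigma$ from below, consider the sums

$$Q_{2i-1,2j-1}-Q_{2i-1,2j}-Q_{2i,2j-1}+Q_{2i,2j},\qquad i<j\le n/2 .$$

They are unchanged when $Q$ is replaced by $Z$. Before conditioning, they are independent copies of a nondegenerate variable. Hence $\sum Z_{ij}^2\ge cn^2$ except with probability $\exp(-cn^2)$. This remains true after conditioning, so $\sigma\ge c$.

We next control the row sums. Multiplying the first row and the first column by $t>0$ preserves the cone and has Jacobian $t^{n+1}$. Therefore

$$\mathbb E\big[t^{n+1}\exp\big(-(t^2-1)Q_{11}-(t-1)r_1\big)\big]=1 .$$

Differentiating twice in $\ln t$ at $t=1$ gives

$$\mathbb E(n+1-2Q_{11}-r_1)^2=\mathbb E(4Q_{11}+r_1)\le Cn .$$

Thus $\mathbb E|r_1-n|\le C\sqrt n$. By Proposition 2.1(a), whp $\max_i|r_i-n|\le C\sqrt nL$. It follows that $\bar Q\le2$ and $\max_i|a_i|\le CL/\sqrt n$.

We now bound the diagonal from below. Let $\zeta$ be the $i$-th column of $Z$. It is centered and log-concave, and $\mathbb E|\zeta|^2=\sigma^2(n-3)$. By exchangeability, its covariance is scalar on the subspace $\{\zeta_i=0,\ e^T\zeta=0\}$. By Theorem 2.2(b), whp every column satisfies $|\zeta|\ge c\sqrt n$. From (2) and Lemma 2.4 with $k=n$,

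$$(Q\zeta)_i=|\zeta|^2+a^T\zeta\ge|\zeta|^2/2,\qquad \zeta^TQ\zeta=\zeta^T(D+Z)\zeta\le\sqrt nL^C|\zeta|^2 .$$

Since $Q\succeq0$, we get $Q_{ii}\ge(Q\zeta)_i^2/\zeta^TQ\zeta\ge\sqrt nL^{-C}$ for all $i$.

Consequently, there is a constant $C_1\ge1$ such that, for any given $k=k(n)\ge2$, whp all $x\in\Delta$ with $\|x\|_0\le k$ satisfy

$$x^TQx\ge\bar Q-CL/\sqrt n+\big(\sqrt nL^{-C_1}-\sqrt kL^{C_1}\big)|x|^2 .$$

For $k=\lfloor nL^{-4C_1}/4\rfloor$, the right side is at least $\bar Q+L^3/\sqrt n$. The point $e/n$ has value at most $\bar Q+CL/\sqrt n$. Hence $\|x^*\|_0>k$. $\square$

## 5 Conclusions

The bounded supports found in [7] do not survive conditioning on $Q\succeq0$. For uniform data the optimal support has size $n^{3/4+o(1)}$, and for exponential data it has size $n^{1-o(1)}$. In the uniform model, the minimum variance portfolio still holds a vanishing fraction of the assets. This weaker sparsity comes from small differences between the average correlations of the assets.

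Several questions remain. First, Theorems 3.6 and 3.9 leave the logarithmic factor undetermined. Second, we do not know whether the support is linear in $n$ for exponential data. Third, we have only a lower bound for the mean-variance model. Finally, one could condition on the weaker event that the objective is convex on $\Delta$, which our proofs do not cover.

## Appendix: Proof of Theorem 3.8

The proof has three steps. We construct a displacement that advances in the direction $u$ without leaving the cone. We then apply it with both signs, so that the first-order changes in measure cancel. Finally, we use log-concavity.

**Step 1**

Put $\eta=L^{-3}$, $\kappa=\eta/(K\sqrt m)$ and $\alpha_j=\langle\theta_j,u\rangle$, so that $\kappa\alpha_j\le\eta$. Let $\pi(v)$ be the point nearest to $v$ in

$$\mathcal C+\kappa u=\{v:\langle v,\theta_j\rangle\ge\kappa\alpha_j\text{ for all }j\}.$$

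By the optimality conditions and linear independence, there is a unique index set $J=J(v)$ such that

$$\pi(v)-v=\sum_{j\in J}\beta_j\theta_j,\qquad \beta_j>0\ \text{ and }\ \langle\pi(v),\theta_j\rangle=\kappa\alpha_j\quad(j\in J).$$

Let $v\in\mathcal C\cap\mathcal G$. The $\theta_j$ have nonnegative inner products, so $\langle v,\theta_j\rangle+\beta_j\le\kappa\alpha_j\le\eta$ for $j\in J$. Hence $\beta_j\le\eta=\kappa K\sqrt m$ and $|J|\le N$.

Define $\xi(v)=\kappa u-(\pi(v)-v)$. We claim that

$$|\xi|\le2\kappa,\qquad\langle\xi,u\rangle\ge\kappa/2,\qquad v\pm\xi\in\mathcal C.\tag{14}$$

The first bound holds because $v+\kappa u\in\mathcal C+\kappa u$, so that $|\pi(v)-v|\le\kappa$. The second follows from $\langle\xi,u\rangle\ge\kappa-N\kappa K^2m$. Next, $v-\xi=\pi(v)-\kappa u\in\mathcal C$.

It remains to show that $\xi\in\mathcal C$. For $j\in J$ we have $\langle\xi,\theta_j\rangle=\langle v,\theta_j\rangle\ge0$. For $j\notin J$, (12) gives

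$$\langle\xi,\theta_j\rangle\ge\kappa\sqrt m/K-N\cdot\kappa K\sqrt m\cdot Km>0 .$$

This proves (14).

**Step 2**

For $|t|\le1/2$, let $T_t(v)=v+t\xi(v)$. By (14), $T_t$ maps $\mathcal C\cap\mathcal G$ into $\mathcal C$. The point

$$T_t(v)-t\kappa u=\pi(v)+(1+t)(v-\pi(v))$$

has nearest point $\pi(v)$ in $\mathcal C+\kappa u$. Thus $T_t(v)$ determines first $\pi(v)$ and then $v$, so $T_t$ is injective.

On the set where $J(v)$ equals a given $J$, the map $\pi$ is the orthogonal projection onto an affine subspace of codimension $|J|$. There $T_t$ is affine with determinant $(1+t)^{|J|}$. For every Borel set $B\subset\mathcal C\cap\mathcal G$, it follows that

$$\nu(T_tB)=\int_B(1+t)^{|J(v)|}\exp\big(-t\langle v,\xi\rangle-t^2|\xi|^2/2\big)\,d\nu(v).$$

Since $\nu(T_tB)\le1$, the Cauchy–Schwarz inequality gives

$$\nu(T_{-t}B)\ge\nu(T_tB)\,\nu(T_{-t}B)\ge\nu(B)^2\exp\big(-t^2(2N+4\kappa^2)\big).\tag{15}$$

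**Step 3**

Let $z$ be the mean of $\langle v,u\rangle$ under $\nu$, and take

$$B=\mathcal C\cap\mathcal G\cap\{\langle v,u\rangle\le z+3\},\qquad t=8\sqrt L/\kappa .$$

By (13) and Proposition 2.1(b), $\nu(B)\ge1/5$. Also $t\le1/2$ for large $n$. By (14), every point of $T_{-t}B$ has inner product with $u$ at most $z+3-4\sqrt L\le z-3\sqrt L$. Since $2N/\kappa^2\le L^6$, inequality (15) yields

$$F(z-3\sqrt L)\ge\exp(-CL^7).$$

The function $\ln F$ is concave and nonpositive. Its slope to the right of $y_0=z-2\sqrt L$ is therefore at most $CL^{13/2}$. With $h=cL^{-13/2}$ and $c$ small enough, we get $F(y+h)\le3F(y)$ for $y\ge y_0$. For $y<y_0$, Proposition 2.1(b) gives

$$F(y+h)\le F(y_0+h)\le3F(y_0)\le3n^{-2}.\qquad\square$$
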